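# Radial subdifferential criteria for sharp local solutions of bilevel programming problems with lower level quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fanghänel used the radial subdifferential to obtain a necessary and a sufficient optimality condition for bilevel problems in which the follower minimizes a linearly tilted, strongly convex function over a discrete set. We replace the discrete set by any closed set on which the lower level problem has quadratic growth at each of its solutions for the reference parameter. This holds for all locally finite unions of closed convex sets. The optimistic and pessimistic solution functions may be discontinuous, but we show that their radial and Fréchet subdifferentials coincide. Consequently the sufficient condition remains valid, and at interior points of the upper level feasible set it characterizes sharp local minima. Boundary points and general smooth lower level objectives are covered under a qualification condition, which is automatic in Fanghänel's setting. Finally, in dimension four the sufficient condition can fail under every growth rate weaker than quadratic.

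**Key words:** Bilevel programming, necessary and sufficient optimality conditions, sharp local minima, radial subdifferential, mixed-integer and disjunctive lower level, quadratic growth.

## 1 Introduction

In a bilevel programming problem a leader selects a parameter $y\in Y$, and a follower answers with an optimal solution of a problem depending on $y$ [4]. If this answer is not unique, the leader minimizes an optimistic or a pessimistic solution function $\phi$. Both are in general discontinuous. Their behaviour along rays is comparatively easy to determine, but a discontinuous function can increase along every ray from a point $y^0$ without having a local minimum there.

For certain piecewise smooth functions rays do suffice. Dempe and Unger [6] proved this for generalized $PC^1$-functions, using the radial-directional derivative of Recht [13]. Fanghänel [7] considered a follower who minimizes $F(x)-y^\top x$, with $F$ strongly convex, over a discrete set. She showed that

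$$0\in\operatorname{int}\big(\partial_{rad}\phi(y^0)+N_Y(y^0)\big)\tag{1}$$

implies local optimality [7, Theorem 16], and she gave a necessary condition of a different form [7, Theorem 15]. Her proofs use that $\phi$ is locally a selection of finitely many smooth functions on convex regions of stability. Discrete lower levels were studied further in [8].

For continuous lower levels, Dempe [3] derived a necessary and a sufficient condition when the follower's solution is unique and directionally differentiable. Mehlitz and Zemkoho [10] obtained sufficient conditions for optimistic problems from upper estimates of a tangent cone. Necessary conditions covering pessimistic problems can be found in [5, 17]. Two recent papers allow a fixed closed lower level feasible set, as we do. Bai, Yao, Ye and Zhang [1] prove necessary conditions when the stationary points of the lower level have a single-valued directional localization. Yang, Jiang and Yue [18] compute Clarke stationary points when $\phi$ is locally Lipschitz. We assume neither local uniqueness nor continuity.

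We call a lower level objective of the form used in [7] *tilted*. Our main assumption is quadratic growth of the lower level problem at each of its solutions for the single parameter $y^0$. The following results hold in both the optimistic and the pessimistic approach.

1. For a tilted objective and any closed feasible set with this growth, $\partial_{rad}\phi(y^0)$ is the Fréchet subdifferential. Condition (1) implies that $y^0$ is a sharp local minimum, and for $y^0\in\operatorname{int}Y$ the converse holds (Theorem 9). The growth assumption is automatic for mixed-integer convex sets and for finite unions of closed convex sets.
2. Under a qualification condition, $y^0$ is a sharp local minimum if and only if $0$ is an interior point of the radial subdifferential relative to $Y$ (Theorem 8). This covers boundary points and objectives that are not tilted. In the setting of [7] both assumptions always hold, and an explicit formula strengthens both of the conditions given there (Theorem 10).
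3. Quadratic growth is the weakest growth rate under which (1) is sufficient for all tilted problems (Theorem 11).

The lower level feasible set is independent of $y$ throughout. Examples 4 and 5 show that the qualification condition cannot be omitted from the second result.

The proofs replace a sequence of parameters by a nearby ray, on which the follower behaves as if a small multiple of the leader's objective had been added to his own. Perturbations of this kind go back to Molodtsov [12]; see also [9]. We combine them with Stechkin's observation [16] that moving towards a nearest point makes it the only one. The use of monotonicity to control neighbouring directions is familiar from the differentiability theory of monotone operators [11]. The Lipschitz estimate in Lemma 1 and the auxiliary problem in Section 5 are standard tools of sensitivity analysis [2, 15].

Section 2 states the problem, and Section 3 examines the lower level solutions near $y^0$. Section 4 compares derivatives along rays with derivatives along arbitrary sequences. Sections 5 and 6 contain the optimality criteria, and Section 7 contains the counterexamples.

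Gradients are written as rows, $\|\cdot\|$ is the Euclidean norm, and $T_S(x)$ is the contingent cone of $S$ at $x$. A function $F$ is strongly convex with modulus $\theta>0$ if $F-\theta\|\cdot\|^2$ is convex.

## 2 A bilevel problem with closed lower level feasible set

We study the problem

$$\begin{cases}\min\{g(x,y):\ y\in Y,\ x\in\Psi(y)\}\\ \Psi(y)=\operatorname{Argmin}\{f(x,y):\ x\in S\}\end{cases}\tag{2}$$

under the following standing assumptions.

1. $Y\subseteq\mathbb R^m$ is a closed convex set with interior points.
2. $S\subseteq\mathbb R^n$ is nonempty and closed.
3. The functions $g$, $f$ and $\nabla_yf$ are continuously differentiable on $\mathbb R^n\times\mathbb R^m$.
4. The set $\{(x,y)\in S\times B: f(x,y)\le\alpha\}$ is bounded for every bounded $B\subseteq\mathbb R^m$ and every $\alpha\in\mathbb R$.

Each set $\Psi(y)$ is then nonempty and compact. If $y^k\to y$ and $\xi^k\in\Psi(y^k)$, then $\{\xi^k\}$ is bounded and its accumulation points lie in $\Psi(y)$. The optimistic and pessimistic solution functions are

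$$\phi_o(y)=\min_{x\in\Psi(y)}g(x,y),\qquad \phi_p(y)=\max_{x\in\Psi(y)}g(x,y).$$

The symbol $\phi$ stands for either of them.

Problem (2) is called *tilted* if $m=n$ and $f(x,y)=F(x)-y^\top x$, where $F$ is differentiable and strongly convex. Such an $f$ satisfies assumptions 3 and 4. The problems of [7] are tilted, and the points of $S$ have mutual distances bounded away from zero. There $g$ need only be smooth in $y$, but bump functions with disjoint supports extend it from $S\times\mathbb R^n$ to a continuously differentiable function. So these problems are included.

We fix $y^0\in Y$ and put $\Psi^0=\Psi(y^0)$. Let $\mathbb T_Y=\operatorname{cone}(Y-y^0)$ be the cone of feasible directions, $T_Y$ its closure, and $N_Y=N_Y(y^0)$ its polar cone. By convexity, $\operatorname{int}T_Y$ is contained in $\mathbb T_Y$ and is dense in $T_Y$.

**Definition 1.** *The growth rate of $\phi$ on $Y$ at $y^0$ is*

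$$\gamma=\liminf_{y\to y^0,\ y\in Y\setminus\{y^0\}}\frac{\phi(y)-\phi(y^0)}{\|y-y^0\|}\in[-\infty,\infty].$$

*If $\gamma>0$, then $y^0$ is called a sharp local minimum.*

Every local minimum has $\gamma\ge0$, and every sharp local minimum is a strict local minimum.

**Definition 2.** *Condition (G) holds if there are $\kappa,\rho>0$ for each $x\in\Psi^0$ such that*

$$f(\xi,y^0)\ge f(x,y^0)+\kappa\|\xi-x\|^2\qquad\text{for all }\xi\in S\text{ with }\|\xi-x\|\le\rho .$$

This condition allows a solution to split into several under arbitrarily small changes of the parameter.

**Example 1.** Consider the tilted problem with $F(x)=\frac12\|x\|^2$, $Y=\mathbb R^2$, $y^0=0$ and

$$S=\{x\in\mathbb R^2: x\ge0,\ x_1x_2=0\},\qquad g(x,y)=3x_1+4x_2-y_1-y_2 .$$

Then $\Psi^0=\{0\}$, condition (G) holds, and

$$\phi_o(y)=\begin{cases}-y_1-y_2& y\le0\\ 2y_1-y_2& y_1>0,\ y_1\ge y_2\\ 3y_2-y_1& y_2>0,\ y_2>y_1 .\end{cases}$$

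Both solution functions jump at every point $(t,t)$ with $t>0$. The origin is a sharp local minimum. This is no longer true if local solutions of the lower level are admitted: $x=(0,t)$ is a local solution for $y=(4t,t)$, and it gives $g(x,y)=-t$.

## 3 The sets $\Psi(y)$ near the reference parameter

For $x\in\Psi^0$ let $M_x=\nabla^2_{xy}f(x,y^0)\in\mathbb R^{n\times m}$ and

$$\begin{aligned}
T_x&=\{r:\ \nabla_yf(x,y^0)r\le\nabla_yf(x',y^0)r\ \ \forall x'\in\Psi^0\},\\
T_x^<&=\{r:\ \nabla_yf(x,y^0)r<\nabla_yf(x',y^0)r\ \ \forall x'\in\Psi^0\setminus\{x\}\},\\
C_x&=\{u\in T_S(x):\ \nabla_xf(x,y^0)u=0\}.
\end{aligned}$$

Note that $T_x+T_x^<\subseteq T_x^<$. In the tilted case $M_x$ is minus the identity matrix, and $T_x$ is the cone of [7, Lemma 5]. The inequalities defining $T_x^<$ also occur in [1].

Integrating first in $y$ and then in $x$ gives

$$\Delta(\xi,\eta;y,y'):=f(\eta,y')-f(\xi,y')-f(\eta,y)+f(\xi,y)=(\eta-\xi)^\top\bar M\,(y'-y),\tag{3}$$

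where $\bar M$ is the mean of $\nabla^2_{xy}f$ over $[\xi,\eta]\times[y,y']$. If $\xi,\eta\to x$ and $y,y'\to y^0$, then $\bar M\to M_x$. If $\xi\in\Psi(y)$ and $\eta\in\Psi(y')$, then $\Delta(\xi,\eta;y,y')\le0$.

**Lemma 1.** *Let (G) hold. Then $\Psi^0$ is finite, and there is a constant $L$ with the following property. If $t_k\downarrow0$, $r^k\to r$ and $\xi^k\in\Psi(y^0+t_kr^k)$, then along a subsequence*

$$\frac{\xi^k-x}{t_k}\to u,\qquad\text{where }x\in\Psi^0,\quad u\in C_x,\quad\|u\|\le L\|r\|,\quad r\in T_x .$$

*If $r\in T^<_{\bar x}$ for some $\bar x\in\Psi^0$, then $x=\bar x$.*

*Proof.* The set $\Psi^0$ is compact and, by (G), consists of isolated points. So it is finite, and one constant $\kappa$ serves for all its points.

Put $y^k=y^0+t_kr^k$ and pass to a subsequence with $\xi^k\to x\in\Psi^0$. For large $k$, condition (G), the optimality of $\xi^k$ and (3) yield

$$\kappa\|\xi^k-x\|^2\le f(\xi^k,y^0)-f(x,y^0)\le-\Delta(x,\xi^k;y^0,y^k)\le t_k\|\bar M_k\|\,\|r^k\|\,\|\xi^k-x\|$$

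with $\bar M_k\to M_x$. Hence a subsequence of $(\xi^k-x)/t_k$ converges to some $u\in T_S(x)$, and $\|u\|\le L\|r\|$ with $L=\max_{x'\in\Psi^0}\|M_{x'}\|/\kappa$. The same inequalities give $f(\xi^k,y^0)-f(x,y^0)=O(t_k^2)$. Thus $\nabla_xf(x,y^0)u=0$.

For $x'\in\Psi^0$ we have $f(\xi^k,y^k)\le f(x',y^k)$ and $f(\xi^k,y^0)\ge f(x',y^0)$. Therefore

$$f(\xi^k,y^k)-f(\xi^k,y^0)\le f(x',y^k)-f(x',y^0).$$

Dividing by $t_k$ and passing to the limit shows $r\in T_x$. The last assertion follows because $T_x\cap T^<_{\bar x}=\emptyset$ for $x\ne\bar x$. □

Under (G) the cones $T_x^<$ are therefore open.

**Definition 3.** *A point $x\in\Psi^0$ is relevant if $g(x,y^0)\le\phi(y^0)$ and $T_x\cap T_Y\neq\{0\}$. Condition (Q) holds if every relevant $x$ has at least one of the following properties.*

*(Q1) There is $z\in T_x^<\cap\operatorname{int}T_Y$ with $u^\top M_xz=\nabla_xg(x,y^0)u$ for all $u\in C_x$.*

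*(Q2) There is $z\in T_x^<\cap\operatorname{int}T_Y$. Moreover, for some closed ball $B$ around $x$, the set $S\cap B$ is convex and the functions $f(\cdot,y)$, $y$ near $y^0$, are strongly convex on $B$ with a common modulus $\theta_x$.*

*(Q3) The point $x$ is isolated in $S$, and $f$ is affine in $y$.*

We put $\theta_x=0$ if $x$ does not satisfy (Q2). Property (Q1) asks for a direction that favours $x$ over the other solutions and adds the leader's marginal cost to the follower's along $C_x$.

**Lemma 2.** *For a tilted problem the following statements hold.*

1. *If $S$ is a locally finite union of closed convex sets, then (G) holds at every $y^0$.*
2. *Let (G) hold and $x\in\Psi^0$. Then $T_x^<=\operatorname{int}T_x$, and this cone contains $w_x=\nabla F(x)^\top-y^0$. If $w_x\in\operatorname{int}T_Y$, then $x$ satisfies (Q1). In particular, every $x\in\Psi^0$ satisfies (Q1) if $y^0\in\operatorname{int}Y$.*
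3. *If all points of $S$ are isolated, then (G) and (Q) hold at every $y^0\in Y$.*

*Proof.* Let $\theta$ be the modulus of $F$. For $x\in\Psi^0$ and every $\xi$,

$$f(\xi,y^0)-f(x,y^0)\ge w_x^\top(\xi-x)+\theta\|\xi-x\|^2.\tag{4}$$

1. Every $\xi\in S$ close to $x$ lies in one of the convex sets that contain $x$. So $[x,\xi]\subseteq S$, and the optimality of $x$ gives $w_x^\top(\xi-x)\ge0$. Now (4) yields (G).

2. The cone $T_x$ is described by the finitely many inequalities $(x'-x)^\top r\le0$ with $x'\in\Psi^0\setminus\{x\}$. Hence its interior is $T_x^<$. Inequality (4) with $\xi=x'$ gives $w_x^\top(x'-x)<0$, so $w_x\in T_x^<$.

Let $w_x\in\operatorname{int}T_Y$. For large $\lambda$ the vector $z=\lambda w_x-\nabla_xg(x,y^0)^\top$ lies in the open cone $T_x^<\cap\operatorname{int}T_Y$. For $u\in C_x$ we have $w_x^\top u=0$, and so $u^\top M_xz=-u^\top z=\nabla_xg(x,y^0)u$.

3. Condition (G) follows from part 1, and every point satisfies (Q3). □

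Part 1 applies when integrality, cardinality or linear complementarity constraints are added to a closed convex set. With integrality constraints alone, $S$ is convex near each of its points. For a tilted problem, (Q2) then reduces to $\operatorname{int}T_x\cap\operatorname{int}T_Y\ne\emptyset$.

## 4 The lower radial derivative

For a general set $S$ the difference quotients along a ray need not converge, so we work with lower limits.

**Definition 4.** *The lower radial derivative of $\phi$ at $y^0$ and, for $r\in T_Y$, the lower Hadamard derivative relative to $Y$ are*

$$\phi^-(r)=\liminf_{t\downarrow0}\frac{\phi(y^0+tr)-\phi(y^0)}{t},\qquad
\phi_Y^\downarrow(r)=\liminf_{\substack{t\downarrow0,\ p\to r\\ y^0+tp\in Y}}\frac{\phi(y^0+tp)-\phi(y^0)}{t}.$$

Suppose that $\phi$ is radial-directionally differentiable in the sense of [7, 13]. Then $\phi^-(r)=d\phi_{y^0}(r)$ if the radial limit in direction $r$ equals $\phi(y^0)$. An upward or downward jump gives $\phi^-(r)=+\infty$ or $-\infty$, respectively.

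Both derivatives are positively homogeneous. Compactness of the unit sphere gives

$$\gamma=\min\{\phi_Y^\downarrow(r):\ r\in T_Y,\ \|r\|=1\},\tag{5}$$

and a diagonal argument gives

$$\phi_Y^\downarrow(r)\le\liminf_{p\to r,\ p\in\mathbb T_Y}\phi^-(p).\tag{6}$$

In all these lower limits $p=r$ is allowed. Our aim is to prove equality in (6).

For $x\in\Psi^0$ let $\iota_x$ be $-\infty$, $0$ or $+\infty$ according as $g(x,y^0)$ is less than, equal to or greater than $\phi(y^0)$. Put

$$\ell_x(u,r)=\iota_x+\nabla_xg(x,y^0)u+\nabla_yg(x,y^0)r .$$

If the points $\xi^k$ in Lemma 1 are chosen such that $\phi(y^0+t_kr^k)=g(\xi^k,y^0+t_kr^k)$, then along the subsequence found there

$$\frac{\phi(y^0+t_kr^k)-\phi(y^0)}{t_k}\to\ell_x(u,r).\tag{7}$$

Let $x\in\Psi^0$, $u\in C_x$ and $r\in T_x$. We call the triple $(x,u,r)$ *monotone* if for every $p\in T_x^<$ there is $v\in C_x$ with

$$\|v\|\le L\|p\|,\qquad\phi^-(p)\le\ell_x(v,p),\qquad(v-u)^\top M_x(p-r)\le-2\theta_x\|v-u\|^2.\tag{8}$$

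**Lemma 3.** *Let (G) hold.*

1. *Every triple $(x,u,r)$ obtained in Lemma 1 is monotone.*
2. *If $(x,u,r)$ is monotone, $r\in T_Y$, and $x$ satisfies (Q1) or (Q2), then*

$$\liminf_{p\to r,\ p\in\mathbb T_Y}\phi^-(p)\le\ell_x(u,r).$$

*Proof.* 1. Let $t_k,r^k,\xi^k$ be the subsequences producing the triple, and let $p\in T_x^<$. With the same numbers $t_k$, choose $\eta^k\in\Psi(y^0+t_kp)$ such that $\phi(y^0+t_kp)=g(\eta^k,y^0+t_kp)$.

Since $p\in T_x^<$, Lemma 1 gives a further subsequence with $(\eta^k-x)/t_k\to v\in C_x$ and $\|v\|\le L\|p\|$. By (7), $\phi^-(p)\le\ell_x(v,p)$. For large $k$ we also have

$$\Delta(\xi^k,\eta^k;y^0+t_kr^k,y^0+t_kp)\le-2\theta_x\|\eta^k-\xi^k\|^2.$$

For $\theta_x=0$ this follows from the optimality of $\xi^k$ and $\eta^k$. Under (Q2) each of these points minimizes a strongly convex function over the convex set $S\cap B$. So each of the two optimality inequalities holds with the additional term $\theta_x\|\eta^k-\xi^k\|^2$. Dividing by $t_k^2$ and using (3) proves the last inequality in (8).

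2. Take $z$ from (Q1) or (Q2). For $\epsilon>0$ the vector $p=r+\epsilon z$ lies in $T_x^<\cap\operatorname{int}T_Y$, and hence in $\mathbb T_Y$. Let $v$ be as in (8). Under (Q1),

$$\nabla_xg(x,y^0)(v-u)=(v-u)^\top M_xz\le0 .$$

Under (Q2), (8) implies $\|v-u\|\le\epsilon\|M_xz\|/(2\theta_x)$. In both cases

$$\phi^-(r+\epsilon z)\le\ell_x(v,r+\epsilon z)\le\ell_x(u,r)+c\,\epsilon$$

with $c$ independent of $\epsilon$. Let $\epsilon\downarrow0$. □

**Theorem 4.** *Let (G) and (Q) hold. Then for all $r\in T_Y\setminus\{0\}$*

$$\phi_Y^\downarrow(r)=\liminf_{p\to r,\ p\in\mathbb T_Y}\phi^-(p).$$

*Proof.* By (6) only "$\ge$" has to be shown, and we may assume $\phi^\downarrow_Y(r)<+\infty$. Choose $y^k=y^0+t_kr^k\in Y$ with $t_k\downarrow0$ and $r^k\to r$ such that the difference quotients tend to $\phi_Y^\downarrow(r)$. Choose $\xi^k\in\Psi(y^k)$ with $\phi(y^k)=g(\xi^k,y^k)$.

After passing to a subsequence, Lemma 1 and (7) give a triple with $\phi_Y^\downarrow(r)=\ell_x(u,r)$. The point $x$ is relevant. If it satisfies (Q1) or (Q2), the assertion follows from Lemma 3.

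Let $x$ satisfy (Q3). We may assume that $\xi^k=x$ for all $k$ and that $J=\Psi^0\cap\Psi(y^k)$ does not depend on $k$. Note that $x\in J$. For each $\xi\in S$, the affine function $y\mapsto f(\xi,y)-f(x,y)$ is nonnegative at $y^0$ and $y^k$. It vanishes at an inner point of $[y^0,y^k]$ exactly when it vanishes at both ends. Hence $\Psi(y)=J$ on the open segment.

Put $h(y)=\min_{x'\in J}g(x',y)$ in the optimistic case and $h(y)=\max_{x'\in J}g(x',y)$ in the pessimistic case. Then $\phi=h$ on the open segment. Also $\phi(y^k)=h(y^k)=g(x,y^k)$, because the extremum over $\Psi(y^k)\supseteq J$ is attained at $x\in J$. By continuity $h(y^0)=g(x,y^0)$.

The function $h$ is locally Lipschitz and directionally differentiable. Therefore

$$\phi^-(r^k)=\iota_x+h'(y^0;r^k)\ \to\ \iota_x+h'(y^0;r)=\lim_{k\to\infty}\frac{h(y^k)-\phi(y^0)}{t_k}=\phi_Y^\downarrow(r).$$

Since $r^k\in\mathbb T_Y$, the proof is complete. □

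## 5 Optimality criteria in terms of the lower radial derivative

**Theorem 5.** *Let (G) and (Q) hold. Then*

$$\gamma=\inf\{\phi^-(r):\ r\in\mathbb T_Y,\ \|r\|=1\}.$$

*In particular, $y^0$ is a sharp local minimum if and only if this infimum is positive.*

*Proof.* Denote the infimum by $\gamma'$. Clearly $\gamma\le\gamma'$. By homogeneity, $\phi^-(p)\ge\gamma'\|p\|$ on $\mathbb T_Y\setminus\{0\}$. Theorem 4 gives $\phi_Y^\downarrow(r)\ge\gamma'$ for every unit vector $r\in T_Y$, and (5) gives $\gamma\ge\gamma'$. □

Under (Q1) the growth rate can be approximated with finitely many rays. A set $\Omega\subseteq\mathbb T_Y$ of unit vectors is a *$\delta$-net* if every unit vector of $T_Y$ is within distance $\delta$ of a point of $\Omega$. Finite $\delta$-nets exist for all $\delta>0$.

**Theorem 6.** *Let (G) hold, and let every relevant point satisfy (Q1). Then there are $c,\delta_0>0$, depending on the problem and on $y^0$, such that every $\delta$-net $\Omega$ with $0<\delta\le\delta_0$ satisfies*

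$$\gamma\le\inf_{r\in\Omega}\phi^-(r)\le\gamma+c\sqrt\delta .$$

*Proof.* The first inequality is clear, and for the second we may assume $\gamma<+\infty$. By (5), (7) and Lemma 3 there is a monotone triple with $r\in T_Y$, $\|r\|=1$ and $\gamma=\ell_x(u,r)$. The point $x$ is relevant. Take $z$ from (Q1), and put $\epsilon=\sqrt\delta$ and $\sigma=\|r+\epsilon z\|=1+O(\epsilon)$.

For small $\delta$ choose $\hat p\in\Omega$ within distance $\epsilon^2$ of $(r+\epsilon z)/\sigma$. Then $p=\sigma\hat p$ has the form $p=r+\epsilon(z+e)$ with $\|e\|\le\sigma\epsilon$. If $\delta$ is small, then $z+e\in T_x^<$ and hence $p\in T_x^<$. The vector $v$ from (8) satisfies $\|v\|\le L\sigma$ and

$$\nabla_xg(x,y^0)(v-u)=(v-u)^\top M_xz\le-(v-u)^\top M_xe=O(\epsilon).$$

Thus $\sigma\phi^-(\hat p)\le\ell_x(v,p)\le\gamma+O(\epsilon)$, with constants independent of $\Omega$. Division by $\sigma$ gives the assertion, also when $\gamma=-\infty$. □

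Next we express the criterion through the data at $y^0$. For $x\in\Psi^0$ and $t>0$ put

$$q_{x,t}(u)=\begin{cases}t^{-2}\big(f(x+tu,y^0)-f(x,y^0)\big)& x+tu\in S\\ +\infty&\text{otherwise.}\end{cases}$$

**Definition 5.** *Condition (E) holds if, for each $x\in\Psi^0$, the functions $q_{x,t}$ epi-converge to a function $q_x$ as $t\downarrow0$. That is, for all $t_k\downarrow0$ and all $u$, we have $\liminf q_{x,t_k}(u^k)\ge q_x(u)$ for every sequence $u^k\to u$, and $q_{x,t_k}(u^k)\to q_x(u)$ for some sequence $u^k\to u$, called a recovery sequence. In this case we put*

$$U_x(r)=\operatorname{Argmin}\{q_x(u)+u^\top M_xr:\ u\in\mathbb R^n\}.$$

This is twice epi-differentiability in the sense of [15, Chapter 13]. It holds, for instance, if $S$ is a locally finite union of polyhedra and $f(\cdot,y^0)$ is twice continuously differentiable. Indeed, $S$ then coincides with $x+T_S(x)$ near $x$, and $\nabla_xf(x,y^0)u\ge0$ on $T_S(x)$. Taylor's formula gives (E) with

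$$U_x(r)=\operatorname{Argmin}\{\tfrac12u^\top\nabla^2_{xx}f(x,y^0)u+u^\top M_xr:\ u\in C_x\}.\tag{9}$$

The cone $C_x$ need not be convex, and $U_x(r)$ may have several elements.

**Theorem 7.** *Let (G) and (E) hold. Then for $r\in T_Y\setminus\{0\}$*

$$\phi_Y^\downarrow(r)\ge\inf\{\ell_x(u,r):\ x\in\Psi^0\text{ with }r\in T_x,\ u\in U_x(r)\},\tag{10}$$

*and $y^0$ is a sharp local minimum if*

$$\ell_x(u,r)>0\qquad\forall x\in\Psi^0\quad\forall r\in(T_x\cap T_Y)\setminus\{0\}\quad\forall u\in U_x(r).\tag{11}$$

*If every relevant point satisfies (Q1) or (Q2), then equality holds in (10), and (11) is also necessary for a sharp local minimum.*

*Proof.* As an epi-limit, $q_x$ is lower semicontinuous. Recovery sequences show that $q_x\ge\kappa\|\cdot\|^2$ and that $q_x=+\infty$ outside $C_x$. Since $q_{x,t}(0)=0$, we have $q_x(0)=0$. Consequently $U_x(r)\subseteq C_x$, and the set $\{(u,r):\|r\|=1,\ u\in U_x(r)\}$ is compact.

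We claim that every triple obtained in Lemma 1 satisfies $u\in U_x(r)$. If $v^k\to v$ and $x+t_kv^k\in S$, then (3) gives

$$t_k^{-2}\big(f(x+t_kv^k,y^0+t_kr^k)-f(x,y^0+t_kr^k)\big)=q_{x,t_k}(v^k)+v^\top M_xr+o(1).$$

Apply this to $(\xi^k-x)/t_k$ and to a recovery sequence for an arbitrary $v$ with $q_x(v)<\infty$. The optimality of $\xi^k$ yields $q_x(u)+u^\top M_xr\le q_x(v)+v^\top M_xr$, as claimed. Together with (7) this proves (10). The sufficiency of (11) follows from (5), (10) and the compactness noted above.

Now let every relevant point satisfy (Q1) or (Q2). Take $x,r,u$ as in (11) with $\ell_x(u,r)<+\infty$. Then $x$ is relevant. We show that $(x,u,r)$ is monotone.

Let $p\in T_x^<$. Applying Lemma 1, (7) and the claim to the ray in direction $p$ gives $v\in U_x(p)$ with $\|v\|\le L\|p\|$ and $\phi^-(p)\le\ell_x(v,p)$. Moreover,

$$\begin{aligned}q_x(v)+v^\top M_xr&\ge q_x(u)+u^\top M_xr+\theta_x\|v-u\|^2,\\ q_x(u)+u^\top M_xp&\ge q_x(v)+v^\top M_xp+\theta_x\|v-u\|^2.\end{aligned}$$

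For $\theta_x=0$ this is the definition of $U_x$. Under (Q2) the function $q_{x,t}-\theta_x\|\cdot\|^2$ is convex on $(B-x)/t$. Taking convex combinations of recovery sequences shows that $q_x-\theta_x\|\cdot\|^2$ is convex, which gives the additional terms.

The sum of the two inequalities is the last inequality in (8). So the triple is monotone, and Lemma 3 and (6) give $\phi_Y^\downarrow(r)\le\ell_x(u,r)$. Hence equality holds in (10). If $\gamma>0$, then $\ell_x(u,r)\ge\phi_Y^\downarrow(r)\ge\gamma\|r\|>0$. □

## 6 Optimality criteria in terms of the radial subdifferential

**Definition 6.** *The radial subdifferential of $\phi$ at $y^0$ relative to $Y$ is*

$$\partial^Y_{rad}\phi(y^0)=\{d\in\mathbb R^m:\ d^\top r\le\phi^-(r)\ \ \forall r\in\mathbb T_Y\}.$$

*The Fréchet subdifferential $\hat\partial^Y\phi(y^0)$ relative to $Y$ consists of all $d$ with*

$$\liminf_{y\to y^0,\ y\in Y\setminus\{y^0\}}\frac{\phi(y)-\phi(y^0)-d^\top(y-y^0)}{\|y-y^0\|}\ge0 .$$

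*We omit the superscript when $Y$ is replaced by $\mathbb R^m$.*

For radial-directionally differentiable functions, $\partial_{rad}\phi(y^0)$ is the set used in [6, 7]. One always has

$$\partial_{rad}\phi(y^0)+N_Y\subseteq\partial_{rad}^Y\phi(y^0).$$

The next two theorems are our main results.

**Theorem 8.** *Let $\phi$ be the optimistic or the pessimistic solution function of (2), and let (G) and (Q) hold at $y^0\in Y$.*

1. *$\partial^Y_{rad}\phi(y^0)=\hat\partial^Y\phi(y^0)$.*
2. *For $\beta\ge0$ we have $\gamma\ge\beta$ if and only if $\partial^Y_{rad}\phi(y^0)$ contains the closed ball of radius $\beta$ around $0$.*
3. *If $y^0$ is a local minimum of $\phi$ on $Y$, then $0\in\partial^Y_{rad}\phi(y^0)$. It is a sharp local minimum if and only if*

$$0\in\operatorname{int}\partial^Y_{rad}\phi(y^0).$$

*Proof.* 1. Restricting to rays gives "$\supseteq$". Conversely, let $d\in\partial^Y_{rad}\phi(y^0)$. By Theorem 4, $d^\top r\le\phi_Y^\downarrow(r)$ for all unit vectors $r\in T_Y$. Formula (5) holds for any function. Applied to $y\mapsto\phi(y)-d^\top y$, it shows that $d\in\hat\partial^Y\phi(y^0)$.

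2. The ball lies in $\partial^Y_{rad}\phi(y^0)$ exactly when $\phi^-(r)\ge\beta\|r\|$ on $\mathbb T_Y$. By Theorem 5 this means $\gamma\ge\beta$.

3. Apply part 2 with $\beta=0$ and with $\beta>0$. □

For tilted problems the sufficiency of (1) needs no qualification condition.

**Theorem 9.** *Let (2) be tilted and let (G) hold at $y^0\in Y$, as is the case whenever $S$ is a locally finite union of closed convex sets. Then both solution functions satisfy*

$$\partial_{rad}\phi(y^0)=\hat\partial\phi(y^0).$$

*If $0\in\operatorname{int}(\partial_{rad}\phi(y^0)+N_Y)$, then $y^0$ is a sharp local minimum of $\phi$ on $Y$. For $y^0\in\operatorname{int}Y$ the converse holds.*

*Proof.* By Lemma 2, Theorem 8 applies with $\mathbb R^n$ in place of $Y$. This proves the equality and the equivalence at interior points.

Suppose that $\partial_{rad}\phi(y^0)+N_Y$ contains the closed ball of radius $\beta>0$ around $0$. Let $r\in T_Y$ be a unit vector, and write $\beta r=d+s$ with $d\in\partial_{rad}\phi(y^0)$ and $s\in N_Y$. Since $d\in\hat\partial\phi(y^0)$,

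$$\phi_Y^\downarrow(r)\ge d^\top r=\beta-s^\top r\ge\beta .$$

By (5), $\gamma\ge\beta$. □

**Example 2.** In Example 1 replace $F$ by any strongly convex $C^2$-function whose gradient at $0$ vanishes and whose Hessian at $0$ is the identity. In general there is then no closed formula for $\phi$. By (9), however, $U_0(r)$ is the set of points of $S$ nearest to $r$. Theorem 7 shows that $\phi_Y^\downarrow$ is the piecewise linear function displayed in Example 1, in both approaches. Theorem 9 gives

$$\partial_{rad}\phi(0)=\{d:\ d_1\ge-1,\ d_2\ge-1,\ d_1+d_2\le1\}.$$

By Theorem 8, the origin is a sharp local minimum with $\gamma=1/\sqrt2$.

We now compute $\partial^Y_{rad}\phi(y^0)$ for discrete lower levels. For $x\in\Psi^0$ put $a_x=\nabla_yg(x,y^0)^\top$. Let $N_x$ be the convex cone generated by $\Psi^0-x$; for a tilted problem it is the polar of $T_x$. Let $Y_x$ be the smallest face of $Y$ that contains $Y\cap(y^0+T_x)$, and let $N_{Y_x}$ be its normal cone at $y^0$. Finally put

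$$I=\{x\in\Psi^0: g(x,y^0)=\phi(y^0)\},\qquad\bar\Psi=\{x\in\Psi^0:\operatorname{int}T_x\cap\operatorname{int}T_Y\ne\emptyset\}.$$

For $x\in\bar\Psi$ the set $y^0+T_x$ meets $\operatorname{int}Y$, so that $Y_x=Y$.

**Theorem 10.** *Let (2) be tilted, and let all points of $S$ be isolated. Then the conclusions of Theorem 8 hold at every $y^0\in Y$, with*

$$\partial^Y_{rad}\phi_o(y^0)=\bigcap_{x\in I}(a_x+N_x+N_{Y_x}),$$

$$\partial^Y_{rad}\phi_p(y^0)=\begin{cases}\bigcap_{x\in\bar\Psi}(a_x+N_x+N_Y)&\text{if }\bar\Psi\subseteq I\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* Theorem 8 applies by Lemma 2. For $y$ near $y^0$ we have $\Psi(y)\subseteq\Psi^0$, and therefore $\Psi(y)=\{x\in\Psi^0:y-y^0\in T_x\}$. Thus

$$\phi_o^-(r)=\min_{x:\,r\in T_x}(\iota_x+a_x^\top r),\qquad\phi_p^-(r)=\max_{x:\,r\in T_x}(\iota_x+a_x^\top r).$$

We use two facts from convex analysis. A nonempty convex subset of $Y$ meets the relative interior of the smallest face containing it [14, Theorems 18.1 and 18.2]. If a polyhedron meets the relative interior of a convex set, then at each common point the normal cone of the intersection is the sum of the two normal cones [14, Theorem 23.8].

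i) In the optimistic case $\iota_x=+\infty$ for $x\notin I$. So $d\in\partial_{rad}^Y\phi_o(y^0)$ if and only if $d-a_x$ is polar to $T_x\cap\mathbb T_Y$ for every $x\in I$. This polar cone is the normal cone at $y^0$ of $(y^0+T_x)\cap Y=(y^0+T_x)\cap Y_x$. By the two facts it equals $N_x+N_{Y_x}$.

ii) Let $d\in\partial^Y_{rad}\phi_p(y^0)$ and $x\in\bar\Psi$. On $\operatorname{int}T_x\cap\operatorname{int}T_Y$ we have $d^\top r\le\phi_p^-(r)=\iota_x+a_x^\top r$. In the pessimistic case $\iota_x\le0$, so this forces $x\in I$. By density the inequality extends to $T_x\cap T_Y$. Hence $d-a_x\in N_x+N_Y$.

Conversely, let $\bar\Psi\subseteq I$ and let $d$ lie in the intersection. Outside finitely many hyperplanes, each $r\in\operatorname{int}T_Y$ lies in $\operatorname{int}T_x$ for some $x$, which then belongs to $\bar\Psi$. So the finitely many closed cones $T_x$, $x\in\bar\Psi$, cover $T_Y$. Given $r\in\mathbb T_Y$, choose $x\in\bar\Psi$ with $r\in T_x$. Then $d^\top r\le a_x^\top r\le\phi_p^-(r)$. □

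The necessary condition of [7, Theorem 15] requires $0\in a_x+N_x+N_Y$ for $x\in I\cap\bar\Psi$. It follows from $0\in\partial^Y_{rad}\phi(y^0)$. Likewise, the sufficient condition (1) implies $0\in\operatorname{int}\partial^Y_{rad}\phi(y^0)$. Neither implication can be reversed.

**Example 3.** Consider tilted problems with $F(x)=\frac12\|x\|^2$ and $y^0=0$.

a) Let $S=\{-1,1\}$, $Y=[0,\infty)$ and $g(x,y)=(2-x)y$. Then $\phi(y)=\min\{y,3y\}$, so $\partial_{rad}\phi(0)=\emptyset$ and (1) fails. But $\partial^Y_{rad}\phi(0)=(-\infty,1]$, which certifies a sharp local minimum.

b) Let $S=\{(0,1),(0,-1)\}$, $Y=\{y:y_2\ge0\}$ and $g(x,y)=(1-x_2)y_1$. Then $\bar\Psi=\{(0,1)\}$, and the necessary condition of [7] holds. For $x=(0,-1)$ we find $Y_x=\mathbb R\times\{0\}$ and $a_x+N_x+N_{Y_x}=\{2\}\times\mathbb R$. Hence $0\notin\partial^Y_{rad}\phi_o(0)$, and $y^0$ is not a local optimistic solution.

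## 7 The role of the assumptions

Without (Q), sharp minimality at a boundary point is not determined by $\phi$ and the cone $\mathbb T_Y$. This already happens for a tilted mixed-integer problem.

**Example 4.** Let $S=\{(0,-1)\}\cup(\mathbb R\times\{1\})$, $F(x)=\frac12\|x\|^2$, $g(x,y)=y_1-y_2-2x_1$ and $y^0=0$. The follower chooses $(0,-1)$ if $y_2<-y_1^2/4$ and $(y_1,1)$ if $y_2>-y_1^2/4$. The sets

$$Y^\alpha=\{y:\ y_1\ge0,\ y_2\le-\alpha y_1^2\},\qquad\alpha>0,$$

all have the same cone of feasible directions at $0$. On $Y^{1/2}$ we have $\phi(y)=y_1-y_2\ge\|y\|$. On $Y^{1/8}$ the origin is not a local minimum, because $\phi(t,-t^2/8)=-t+t^2/8$ for $t>0$.

For objectives that are not tilted, (Q) cannot be omitted even at interior points.

**Example 5.** Let $S=\{-1,0,1\}$, $Y=\mathbb R^2$, $y^0=0$ and

$$f(x,y)=x(y_2-2y_1^2)+x^2y_1^2,\qquad g(x,y)=(x^2-1)y_1 .$$

The point $x=0$ is optimal only if $y_1^2\le y_2\le3y_1^2$. For $r\neq0$ and small $t>0$, the point $tr$ lies outside this region. Hence $\phi^-\equiv0$. But $\phi(t,2t^2)=-t$, so $\gamma\le-1$ and the formula of Theorem 5 fails.

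It remains to examine (G). Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0)=0$. We say that the lower level has *$\omega$-growth* if Definition 2 holds with $\omega(\|\xi-x\|)$ in place of $\kappa\|\xi-x\|^2$.

**Theorem 11.** *In both the optimistic and the pessimistic approach the following statements are equivalent.*

1. *$\liminf_{s\downarrow0}\omega(s)/s^2>0$.*
2. *For every tilted problem with $\omega$-growth at $y^0$, condition (1) implies that $y^0$ is a local minimum of $\phi$ on $Y$.*

*If statement 1 fails, there is a counterexample in which $n=4$, $F=\frac12\|\cdot\|^2$, $g$ is linear, $Y$ is a polyhedron, $S$ is a convergent sequence together with its limit, and the only point of $\Psi^0$ satisfies (Q1).*

*Proof.* Under statement 1, $\omega$-growth implies (G), and Theorem 9 gives statement 2. Now assume that statement 1 fails.

i) *The problem.* Put $\epsilon_j=100^{-j}$ and $s_0=1$. For $j\ge1$ choose $0<s_j\le s_{j-1}/100$ with $\omega(2s_j)\le\epsilon_js_j^2$. Then $s_j\le\epsilon_j$. Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$, and define

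$$a^j=\cos(1/j)e_1+\sin(1/j)e_2,\qquad b^j=-\sin(1/j)e_1+\cos(1/j)e_2,$$

$$\alpha_j=\sqrt{1-2(1-\epsilon_j)s_j^2}-1,\qquad\beta_j=\sqrt{1-(1-\epsilon_j)^2s_j^2}-1 .$$

Then $-2s_j^2\le\alpha_j<\beta_j<0$. Let $S$ consist of $0$ and the points

$$\eta^j_\pm=s_j(a^j\pm b^j)+\alpha_je_4,\qquad\xi^j=s_j(a^j-\epsilon_je_3)+\beta_je_4,\qquad j\ge1.$$

Put $y^0=-e_4$, $g(x,y)=5x_3+y_4$ and

$$Y=y^0+\{r:\ r_4\ge\max(|r_1|,|r_2|,|r_3|)\}.$$

We have $f(0,y)=0$ for all $y$. Since $f(x,y^0)=\frac12(\|x+e_4\|^2-1)$, each $x\in\{\xi^j,\eta^j_+,\eta^j_-\}$ satisfies

$$\|x\|\le2s_j,\qquad f(x,y^0+r)=\epsilon_js_j^2-r^\top x.\tag{12}$$

Hence $\Psi^0=\{0\}$, and the lower level has $\omega$-growth. Since $C_0$ is orthogonal to $e_4$, property (Q1) holds with $z=6e_4-5e_3$.

ii) *The point $y^0$ is not a local minimum.* Let $y^j=y^0+4\epsilon_js_j(a^j+e_4)$. Then $y^j\in Y$ and $\|y^j-y^0\|\le6\epsilon_js_j$. By (12),

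$$f(\xi^j,y^j)=\epsilon_js_j^2-4\epsilon_js_j(s_j+\beta_j)\le-2\epsilon_js_j^2,$$

and $f(\eta^j_\pm,y^j)>f(\xi^j,y^j)$ because $\alpha_j<\beta_j$.

For a point $x$ with index $i\ne j$, (12) gives $f(x,y^j)\ge s_i(\epsilon_is_i-12\epsilon_js_j)$. This bound is positive for $i<j$, and it is at least $-0.12\,\epsilon_js_j^2$ for $i>j$. Thus $\Psi(y^j)=\{\xi^j\}$ and

$$\phi(y^j)-\phi(y^0)=-5\epsilon_js_j+4\epsilon_js_j<0,\qquad y^j\to y^0 .$$

iii) *Condition (1) holds.* Fix a unit vector $r$. We show that $x_3=o(t)$ as $t\downarrow0$, uniformly for $x\in\Psi(y^0+tr)$. Only the points $\xi^j$ have a nonzero third coordinate, so suppose that $\xi^j\in\Psi(y^0+tr)$.

Comparison with the point $0$ gives

$$\epsilon_js_j^2\le t\,r^\top\xi^j.\tag{13}$$

In particular $t\ge\epsilon_js_j/2$, so $j$ must tend to infinity as $t\downarrow0$. Comparison with $\eta^j_\pm$ gives $s_j|r^\top b^j|\le\epsilon_js_j+2s_j^2$, and hence

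$$|r^\top b^j|\le3\epsilon_j.\tag{14}$$

If $(r_1,r_2)\ne0$, then $\liminf_{j\to\infty}j|r^\top b^j|>0$, whereas $j\epsilon_j\to0$. So (14) holds for only finitely many $j$, and no $\xi^j$ is optimal for small $t$.

If $r_1=r_2=0$, then $r^\top\xi^j\le\epsilon_js_j+2s_j^2\le3\epsilon_js_j$. Now (13) gives $s_j\le3t$, and therefore $|\xi^j_3|=\epsilon_js_j\le3\epsilon_jt=o(t)$.

In both cases $\phi(y^0+tr)=\phi(y^0)+tr_4+o(t)$. So $\phi$ is radial-directionally differentiable at $y^0$, and $\partial_{rad}\phi(y^0)=\{e_4\}$. Finally, $-e_4$ is an interior point of

$$N_Y=\{d:\ |d_1|+|d_2|+|d_3|\le-d_4\}.$$

Hence (1) holds, and statement 2 fails. □

## References

[1] K. Bai, W. Yao, J. J. Ye and J. Zhang, Directional first order approach for a class of bilevel programs, arXiv:2602.22573, 2026

[2] J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000

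[3] S. Dempe, A necessary and a sufficient optimality condition for bilevel programming problems, Optimization, 1992, Vol. 25, pp. 341–354

[4] S. Dempe, Foundations of Bilevel Programming, Kluwer Academic Publishers, Dordrecht, 2002

[5] S. Dempe, B. S. Mordukhovich and A. B. Zemkoho, Two-level value function approach to nonsmooth optimistic and pessimistic bilevel programs, arXiv:1711.11127, 2017

[6] S. Dempe and T. Unger, Generalized $PC^1$-functions, Optimization, 1999, Vol. 46, pp. 311–326

[7] D. Fanghänel, Optimality criteria for bilevel programming problems using the radial subdifferential, Technical University Bergakademie Freiberg, version of October 28, 2005

[8] D. Fanghänel and S. Dempe, Bilevel programming with discrete lower level problems, Optimization, 2009, Vol. 58, pp. 1029–1047

[9] P. Loridan and J. Morgan, Weak via strong Stackelberg problem: New results, Journal of Global Optimization, 1996, Vol. 8, pp. 263–287

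[10] P. Mehlitz and A. B. Zemkoho, Sufficient optimality conditions in bilevel programming, Mathematics of Operations Research, 2021, Vol. 46, pp. 1573–1598

[11] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, Journal of Functional Analysis, 1976, Vol. 22, pp. 130–185

[12] D. A. Molodtsov, The solution of a class of non-antagonistic games, USSR Computational Mathematics and Mathematical Physics, 1976, Vol. 16

[13] P. Recht, Generalized Derivatives: An Approach to a New Gradient in Nonsmooth Optimization, Anton Hain, Frankfurt am Main, 1993

[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970

[15] R. T. Rockafellar and R. J-B Wets, Variational Analysis, Springer, Berlin, 1998

[16] S. B. Stechkin, Approximation properties of sets in normed linear spaces (in Russian), Revue de Mathématiques Pures et Appliquées, 1963, Vol. 8, pp. 5–18

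[17] O. Stein and A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014, 2026

[18] Z. Yang, R. Jiang and M.-C. Yue, Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions, arXiv:2612.13051, 2026
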